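# A ONE-SIDED ESTIMATE FOR THE PLATE EQUATION AND CONTROLLABILITY BY NONNEGATIVE FORCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In every dimension, and for $q>2$ close to 2, the local $L^q$ norm of a real solution of the plate equation is shown to be controlled by its $L^1$ norm and the $L^q$ norm of its negative part. In particular, nonnegative distributional solutions are locally in $L^q$. The estimate is applied to a bounded hinged or clamped plate with smooth boundary. If the plate is exactly controllable by $L^2$ forces on an open set then, in a sufficiently long time, it is exactly controllable by nonnegative forces on any neighbourhood of the closure of that set. The force can be taken in $L^p$, for any given $p<2$, when the data have finite energy, and in $L^2$ when they have any additional regularity in the scale of the plate operator.

## 1. *Introduction*

The constrained open mapping theorems of Bian and Webb [**2**] transfer exact controllability from a linear system to its nonlinear perturbations when the controls lie in a closed convex cone. Unlike the earlier result of Klamka [**7**], they allow the cone to have empty interior. The basic example is the cone of nonnegative functions in a Lebesgue space, which describes an actuator that can push but cannot pull. Constrained controllability of the linear system is a hypothesis in [**2**], and it remains to find out which equations satisfy it.

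In finite dimensions the answer is Brammer's theorem [**3**]; Banach space versions go back to Korobov and Son [**9**]. For heat and wave equations, Lohéac, Trélat and Zuazua [**11**] and Pighin and Zuazua [**12**] obtain nonnegative controls by making uniformly small corrections to strictly positive ones. This needs bounded corrections and therefore, for a conservative equation, smooth data. Pouchol, Trélat and Zhang [**13**] characterize reachability under conic constraints by dual inequalities. For nonnegative controls, one has to bound a solution of the adjoint equation by its negative part alone. The enemy is a sequence of nearly nonnegative solutions which concentrate on small sets. The wave equation has such solutions locally, namely nonnegative plane waves.

We prove that the plate equation $\varphi_{tt}+\Delta^2\varphi=0$ has none, in any dimension, when size is measured in $L^q$ with $q$ slightly larger than 2 (Theorem 3.1). We deduce that a smooth bounded plate, hinged or clamped, which is exactly controllable from an open set can be controlled by pushing on a slightly larger set, given enough time (Theorem 4.1). For a hinged rectangular plate any nonempty open set will do. The controls are in $L^p$, $p<2$, for finite energy data, and in $L^2$ for slightly smoother data. We do not settle the endpoint case of $L^2$ controls with finite energy data. As far as we know, the control result is new in dimensions $d\geqslant2$ even when the force acts on the whole plate.

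The reason for the estimate is that short waves outrun long ones. Their energy is spread along rays, so it cannot collect on the crests of a long wave travelling in the same direction. It can follow crests parallel to the rays, and we exclude this by a downward induction on the number of independent directions present. The proof uses a concave auxiliary function in the manner of Burkholder [**4**], and heat flow monotonicity for products of transverse densities, an idea of Bennett, Carbery and Tao [**1**]. That positivity and divergence constraints together prevent concentration is known, in other settings, from De Philippis and Rindler [**5**] and Serre [**14**].

## 2. *Preliminaries*

Points of $\mathbb R^{1+d}$ are written $z=(t,x)$, with dual variables $(\tau,\xi)$. The operators $\nabla$, $\Delta$ and $D=-i\nabla$ act in $x$. We put $\varphi_\pm=\max(\pm\varphi,0)$ and
$$Q_r(z)=z+(-r^2,r^2)\times(-r,r)^d,\qquad Q_r=Q_r(0).$$
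We write $a\lesssim b$ for $a\leqslant Cb$. The maximal theorem, the Littlewood–Paley inequality and the Marcinkiewicz multiplier theorem are used in their usual forms [**15**].

A *cube* $Q$ of generation $j\in\mathbb Z$ is the product of a dyadic time interval of length $4^{-j}$ and a dyadic cube of side $2^{-j}$. Its centre is $(t_Q,x_Q)$, and $\lambda Q$ is its dilate about the centre by $\lambda^2$ in time and $\lambda$ in space. Let
$$Q^\sharp=(4^{-j-1},4^{-j}]\times Q,\qquad w_Q(z)=|Q|^{-1}(1+4^j|t-t_Q|)^{-2}(1+2^j|x-x_Q|)^{-d-1}.$$
The sets $Q^\sharp$ partition the half space of points $(s,z)$ with $s>0$. For a family $\mathcal F$ of cubes, $\iint_{\mathcal F}$ is the integral over $\bigcup_{Q\in\mathcal F}Q^\sharp$.

For a positive definite symmetric matrix $A$ and $\kappa\geqslant0$, define
$$P_s=P_s^{A,\kappa}=\exp\big(s\operatorname{div}A\nabla+\tfrac12\kappa s^2\partial_t^2\big),$$
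$$\mathcal L=\partial_s-\operatorname{div}A\nabla-\kappa s\,\partial_t^2,\qquad \tilde\nabla=(A^{1/2}\nabla,\sqrt{\kappa s}\,\partial_t).$$
Thus $P_s$ is convolution with a Gaussian probability measure, and $\mathcal LP_sh=0$.

LEMMA 2.1. *Let $q>2$, $0<b<1$, $0<h\leqslant\Lambda\in L^q$ and $\Theta=P_s(\Lambda^2)$. Then*
$$\int_0^\infty\!\!\int\Big((P_s\Lambda)^{q-b}(P_sh)^{b-2}|\tilde\nabla P_sh|^2+\Theta^{q/2-2}|\tilde\nabla\Theta|^2\Big)\,dz\,ds\leqslant C(b,q)\|\Lambda\|_q^q .$$

*Proof.* For large $C$, the function $\Psi(h,\Lambda)=C\Lambda^q-h^b\Lambda^{q-b}$ is nonnegative on $\{0<h\leqslant\Lambda\}$, and its Hessian there is at least $\frac12b(1-b)h^{b-2}\Lambda^{q-b}dh^2$. Hence $-\mathcal L\Psi(P_sh,P_s\Lambda)$ dominates a multiple of the first integrand, and its integral is at most $C\|\Lambda\|_q^q$. For the second integrand use $-\mathcal L\Theta^{q/2}$. □

LEMMA 2.2. *If $Y>0$ is smooth and $\mathcal LY\geqslant0$ for $0<s\leqslant s_0$ then, with an absolute constant,*
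$$\int\sup_{s\leqslant s_0}P_s(Y(s)^2)\,dz\lesssim\int Y(s_0)^2\,dz+\int_0^{s_0}\!\!\int|\tilde\nabla Y|^2\,dz\,ds .$$

*Proof.* Let $X_s$ be the continuous Gaussian process with independent increments whose law is the kernel of $P_s$, and let $Z_s=y+X_s-X_{s_0}$. By Itô's formula, as $s$ decreases, $Y(s,Z_s)$ is at most $Y(s_0,y)$ plus a local martingale of quadratic variation $2\int|\tilde\nabla Y(s,Z_s)|^2ds$. Apply Doob's $L^2$ inequality, integrate in $y$, and substitute $z=y-X_{s_0}$. This bounds $\int\mathbb E\sup_sY(s,z+X_s)^2dz$, which dominates the left side. □

We shall also use the following case of the theorem of Bian and Webb [**2**, Theorem 3.16 and Corollary 3.19].

LEMMA 2.3. *Let $Z,Y$ be Banach spaces, $K\subset Z$ a closed convex cone, and $\Phi:Z\to Y$ a bounded linear operator such that every $y\in Y$ equals $\Phi u$ for some $u\in K$ with $\|u\|\leqslant c\|y\|$. If $F:K\to Y$ and $F-\Phi$ has Lipschitz constant less than $1/c$, then $F(K)=Y$.*

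## 3. *The one-sided estimate*

THEOREM 3.1. *For each $d\geqslant1$ there is $q_d\in(2,3)$ with the following property. If $2<q\leqslant q_d$, then every real solution of $\varphi_{tt}+\Delta^2\varphi=0$ which is smooth on $\overline{Q_2}$ satisfies*
$$\|\varphi\|_{L^q(Q_1)}\leqslant C(d,q)\big(\|\varphi_-\|_{L^q(Q_2)}+\|\varphi\|_{L^1(Q_2)}\big).\tag{3.1}$$

We shall derive this from the following statement.

(S) *If real solutions $\varphi_n$ are bounded in $L^q(Q_2)$, $\varphi_n\to0$ in $L^1(Q_2)$ and $(\varphi_n)_-\to0$ in $L^q(Q_2)$, then $\varphi_n\to0$ in $L^q(Q_1)$.*

Fix such a sequence, and put $\theta=q-2$, which will be small in terms of $d$ only. We usually omit the index $n$. All constants are independent of $n$, and unspecified limits are as $n\to\infty$.

We first pass to the whole space. Choose $0\leqslant\zeta\in C_c^\infty(Q_2)$ equal to 1 on $Q_1$. Then $(\partial_t^2+\Delta^2)(\zeta\varphi_n)$ is a finite sum of derivatives of functions bounded in $L^q$, of order at most 3 if $\partial_t$ counts twice. Let $\Xi(\tau,\xi)$ be a real smooth symbol, parabolically homogeneous of degree 0 at high frequency, such that
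$$\operatorname{supp}\Xi\subset\{|\xi|\geqslant1,\ \tfrac12|\xi|^2\leqslant-\tau\leqslant2|\xi|^2\},\qquad \Xi=1\ \text{ if }|\xi|\geqslant2,\ \big|\tau+|\xi|^2\big|\leqslant\tfrac14|\xi|^2 .$$
Let $v$ be the result of applying this multiplier to $\zeta\varphi_n$, and let $\varphi=2\operatorname{Re}v$. Dividing by the nonvanishing factors of $|\xi|^4-\tau^2$ and using the multiplier theorem, we find that
$$(i\partial_t+\Delta)v=|D|f,\qquad\|v\|_q+\|f\|_q\lesssim1,\tag{3.2}$$
with $\hat f$ supported in $\operatorname{supp}\Xi$. In the same way, $\zeta\varphi_n-\varphi$ remains bounded in $L^q$ after applying the multiplier $(1+\tau^2+|\xi|^4)^{1/4}$. Since $\zeta\varphi_n\to0$ in $L^1$, it follows that
$$\|\zeta\varphi_n-\varphi\|_q\to0,\qquad\|\varphi_-\|_q\to0.\tag{3.3}$$
We must show that $\|\varphi\|_q\to0$.

For $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ write $v_i^\chi=\chi(2^{-i}D)v$. Fix a real even $\chi_0$ of this kind with $\sum_i\chi_0(2^{-i}\xi)=1$ for $\xi\neq0$, and omit the superscript when $\chi=\chi_0$. Put
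$$M_0=1_{Q_1}+|\varphi|+|f|+\Big(\sum_i|v_i|^2+|f_i|^2\Big)^{1/2}+\frac{\varphi_-}{\|\varphi_-\|_q},$$
with $0/0=0$. Let $\mathcal M$ be the sum of the Hardy–Littlewood maximal operators in $t$ and in $x$, and let $C_*$ be its norm on $L^{q/2}$. Following Rubio de Francia, set $M^2=\sum_{k\geqslant0}(2C_*)^{-k}\mathcal M^k(M_0^2)$. Then
$$M\geqslant M_0,\qquad\|M\|_q\lesssim1,\qquad\mathcal M(M^2)\lesssim M^2.\tag{3.4}$$
Let $m_Q=\operatorname{ess\,inf}_QM$, and let $m(s,z)=m_Q$ on $Q^\sharp$. By (3.4), the mean of $M^2$ over any product of a time interval and a spatial cube is comparable with its essential infimum there, and
$$\int w_QM^2\lesssim m_Q^2.\tag{3.5}$$
In particular, $m$ varies at most polynomially with scale and with relative position.

For $Q$ of generation $j$, define
$$E_0(Q)=\Big(\int w_Q|\varphi|\Big)^2,\qquad E_\chi(Q)=\sum_i\min(1,2^{(i-j)/2})\int w_Q|v_i^\chi|^2 .$$
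For a family $\mathcal F$ of cubes, let $\mathcal F_i=\{Q\in\mathcal F:2^i\leqslant m_Q<2^{i+1}\}$ and
$$\|\mathcal F\|=\sum_i2^{iq}\Big|\bigcup\mathcal F_i\Big|.$$
This quantity is subadditive, and $\|\mathcal F\|\lesssim\int\sup_{z\in Q\in\mathcal F}m_Q^q\,dz\lesssim1$.

LEMMA 3.2. (i) *We have $E_0(Q),E_\chi(Q)\lesssim m_Q^2$, also with $f$ in place of $v$. Restricting the integrals to $2^LQ$ and the sum to $i\geqslant j-L$ changes these quantities by at most $\varepsilon_Lm_Q^2$, where $\varepsilon_L\to0$ as $L\to\infty$, uniformly in $n$ and $Q$.*

(ii) *Let $0\leqslant\kappa\leqslant1$, and let $\alpha$ be real, even, smooth away from $0$ and homogeneous of degree $0$. If $E_{\alpha\chi_0}(Q)\leqslant\varepsilon m_Q^2$ for all $Q\in\mathcal F$, then*
$$\iint_{\mathcal F}m^{q-2}|\nabla P_s\alpha(D)\varphi|^2\lesssim\varepsilon\|\mathcal F\| .$$

(iii) *For fixed $j_0$ and $\varepsilon>0$, the family $\mathcal F$ of cubes of generation at most $j_0$ with $E_0(Q)\geqslant\varepsilon m_Q^2$ satisfies $\|\mathcal F\|\to0$.*

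*Proof.* (i) We have $|v_i^\chi|^2\lesssim k_i*\sum_{|i'-i|\leqslant C}|v_{i'}|^2$, where $k_i$ is a rapidly decreasing spatial probability kernel of scale $2^{-i}$. For $i\geqslant j$ use $k_i*w_Q\lesssim w_Q$, and for $i<j$ use $|v_i^\chi|\lesssim M$. Then (3.5) gives the first assertion. The same argument works for the weight $w'_Q$ with exponents $\frac32$ and $d+\frac12$. Since $w_Q\lesssim2^{-L/2}w_Q'$ outside $2^LQ$, the second assertion follows.

(ii) On frequencies of size $2^i$, the kernel of $\nabla P_s$ is bounded by $C2^i(1+4^is)^{-2}k_{s,i}$, where $k_{s,i}$ is $k_i$ times the Gaussian in time. The Cauchy–Schwarz inequality gives
$$s|\nabla P_s\alpha(D)\varphi|^2\lesssim\sum_i\min\big((4^is)^{3/4},(4^is)^{-1}\big)\,k_{s,i}*|v_i^{\alpha\chi_0}|^2 .$$
For $s\leqslant4^{-j}$ we have $k_{s,i}*1_Q\lesssim\max(1,2^{j-i})|Q|w_Q$. Therefore
$$\int_0^{4^{-j}}\!\!\int_Q|\nabla P_s\alpha(D)\varphi|^2\lesssim|Q|E_{\alpha\chi_0}(Q).$$
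Apply this to the maximal cubes of each $\mathcal F_i$, multiply by $2^{(i+1)(q-2)}$, and sum.

(iii) If $z\in Q\in\mathcal F$, then
$$m_Q\lesssim\min\big(\|\zeta\varphi_n\|_1,\mathcal M^2(\zeta\varphi_n)(z)\big)+\mathcal M^2(\varphi-\zeta\varphi_n)(z).$$
The first term tends to zero uniformly and is bounded in $L^2$, so it tends to zero in $L^q$. The second does so by (3.3). □

Call $\boldsymbol\chi=(\chi_1,\dots,\chi_k)$ *independent* if $\xi_1,\dots,\xi_k$ are linearly independent whenever $\xi_l\in\operatorname{supp}\chi_l$ for all $l$. Let $\mathcal C(\boldsymbol\chi)$ be the union of the spans of all these $k$-tuples, with $\mathcal C=\{0\}$ if $k=0$. Put
$$\mathcal F(\boldsymbol\chi;\varepsilon)=\{Q:E_0(Q)\geqslant\varepsilon m_Q^2\ \text{ and }\ E_{\chi_l}(Q)\geqslant\varepsilon m_Q^2\ \text{ for }1\leqslant l\leqslant k\}.$$
We shall prove, by downward induction on $k$, the assertion

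$(N_k)$ *$\|\mathcal F(\boldsymbol\chi;\varepsilon)\|\to0$ for every independent $k$-tuple $\boldsymbol\chi$ and every $\varepsilon>0$.*

The assertion $(N_{d+1})$ is trivial. The next lemma says that, under $(N_{k+1})$, the gradient lies in the span of any $k$ independent directions which are present.

LEMMA 3.3. *Suppose that $0\leqslant k\leqslant d$, $d\theta\leqslant2$, and $(N_{k+1})$ holds. For every independent $k$-tuple $\boldsymbol\chi$, every $\varepsilon>0$, and fixed $A$ and $\kappa\in[0,1]$,*
$$\iint_{\mathcal F(\boldsymbol\chi;\varepsilon)}m^{q-2}\operatorname{dist}\big(\nabla P_s\varphi,\mathcal C(\boldsymbol\chi)\big)^2\to0 .$$

*Proof.* If $k=d$ the distance is zero, so let $k<d$. Fix a small $\delta>0$ and a large integer $R$. Split each $\chi_l$ into finitely many pieces with supports of diameter at most $\delta$. For each tuple $\boldsymbol\chi'$ of pieces, choose a point in each support. Let $W\subset\mathcal C(\boldsymbol\chi)$ be the span of these points, and $\Pi$ the orthogonal projection onto $W^\perp$. Every unit vector in $\mathcal C(\boldsymbol\chi')$ is within $C_0\delta$ of $W$, where $C_0$ depends only on $\boldsymbol\chi$. Put
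$$\alpha(\xi)=\alpha_0\big(|\Pi\xi|/(C_0\delta|\xi|)\big),$$
where $\alpha_0$ is smooth, equal to 0 on $[0,2]$ and to 1 on $[3,\infty)$. Then $(\boldsymbol\chi',\alpha\chi_0)$ is independent.

Group together the cubes of $\mathcal F(\boldsymbol\chi;\varepsilon)$ which have the same ancestor $R$ generations back. Within a group the weights $w_Q$ are comparable, and so are the numbers $m_Q$. We can therefore assign to each group one tuple $\boldsymbol\chi'$ such that the whole group lies in $\mathcal F(\boldsymbol\chi';\varepsilon')$, with $\varepsilon'>0$ independent of $n$. On that group,
$$\operatorname{dist}(\nabla P_s\varphi,\mathcal C(\boldsymbol\chi))\leqslant|\nabla P_s\alpha(D)\varphi|+|\Pi\nabla P_s(1-\alpha(D))\varphi|.\tag{3.6}$$

For $0<\varepsilon''\leqslant\varepsilon'$, Lemma 3.2 gives
$$\iint_{\mathcal F(\boldsymbol\chi';\varepsilon')}m^{q-2}|\nabla P_s\alpha(D)\varphi|^2\leqslant C_\delta\big(\varepsilon''+\|\mathcal F(\boldsymbol\chi',\alpha\chi_0;\varepsilon'')\|\big).$$
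By $(N_{k+1})$, the contribution of the first term of (3.6) tends to zero.

In the second term write $\varphi=\sum_i\varphi^i$, where $\varphi^i=2\operatorname{Re}v_i$. Rescaling $\Pi\xi$ by $\delta$ shows that, on frequencies of size $2^i$, the kernel of $\Pi\nabla(1-\alpha(D))$ is bounded by $C\delta2^ik_{W,i}$, where
$$k_{W,i}(x)=2^{id}\delta^{d-k}\big(1+2^i|x-\Pi x|+\delta2^i|\Pi x|\big)^{-d-1},\qquad\int k_{W,i}\lesssim1 .$$
By (3.4), $k_{W,i}*M^2\lesssim\delta^{-d}M^2$. Jensen's inequality then gives $k_{W,i}*M^\theta\lesssim\delta^{-1}M^\theta$.

Let $O_{j,W}$ be the union of the cubes of generation $j$ to which $W$ was assigned, and let $i=j+\nu$. At a fixed time, at most $3^d$ of the groups of generation $j$ come within distance $2^{R-j-1}$ of a given point. The others meet only the tails of the kernels. Hence
$$\sum_Wk_{W,i}*(1_{O_{j,W}}M^\theta)\lesssim\big(\delta^{-1}+C_\delta\min(1,2^{-R-\nu})\big)M^\theta .$$
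Also $|P_s\varphi^i|^2\lesssim(1+4^is)^{-2}k_{s,i}*|v_i|^2$, so that
$$\sum_j\int_{4^{-j-1}}^{4^{-j}}\!\int4^{j+\nu}|P_s\varphi^{j+\nu}|^2M^\theta\,dz\,ds\lesssim4^{-|\nu|}.$$
Apply the Cauchy–Schwarz inequality to the convolutions and Minkowski's inequality to the sum over $\nu$. The norm of the second term of (3.6) in $L^2(m^{q-2}dz\,ds)$, taken over all the groups, is at most
$$C\sum_\nu2^{-|\nu|}\big(\delta+C_\delta\min(1,2^{-R-\nu})\big)^{1/2}.$$
Let $R\to\infty$ and then $\delta\to0$. □

For $0<\eta\leqslant1$ put
$$h=\varphi+\eta M,\qquad\psi=P_sh .$$
Since $\varphi_-\leqslant\|\varphi_-\|_qM$, for large $n$ we have, uniformly in $\kappa\leqslant1$,
$$\max(|\varphi|,\tfrac12\eta M)\leqslant h\leqslant2M,\qquad\psi\geqslant\tfrac12\eta P_sM\gtrsim\eta m.\tag{3.7}$$
Lemma 2.1 controls time derivatives only with a factor $1/\kappa$. The equation allows us to remove this factor.

LEMMA 3.4. *Let $0<a<1$, $0<\kappa\leqslant1$ and $s_0\leqslant\eta^2$, and suppose that (3.7) holds. Then*
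$$\int_0^{s_0}\!\!\int m^{q-a}\psi^{a-2}s|\partial_tP_s\varphi|^2\,dz\,ds\lesssim1,$$
*with a constant independent of $\kappa$, $\eta$ and $s_0$.*

*Proof.* Choose $c>0$ so that $A'=A-cI$ is positive definite. Then $P_s=P_s^{A',\kappa}e^{cs\Delta}$. We compare it with
$$\bar P_s=P_s^{A',\kappa}e^{-cs|\partial_t|}=\int_0^\infty P_s^{A',\kappa+\sigma}\,d\mu(\sigma),\qquad d\mu=\frac{c}{\sqrt{2\pi}}\,\sigma^{-3/2}e^{-c^2/2\sigma}d\sigma .$$
By (3.2),
$$\big(e^{-cs|\xi|^2}-e^{-cs|\tau|}\big)\hat v=cs|\xi|\hat f\int_0^1e^{-cs(\lambda|\xi|^2+(1-\lambda)|\tau|)}d\lambda .$$
Localized to $|\xi|\approx2^i$, $-\tau\approx4^i$, the multiplier acting on $f$ has a rapidly decreasing kernel of parabolic scale $2^{-i}$ and mass $O(s2^i(1+4^is)^{-L})$, for every $L$. Using $|f|\leqslant M$ and the polynomial variation of $m$, and summing over $i$, we obtain
$$|(P_s-\bar P_s)\varphi|+s|\partial_t(P_s-\bar P_s)\varphi|\lesssim\sqrt s\,m.\tag{3.8}$$
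Replacing $P_s\varphi$ by $\bar P_s\varphi$ in the integral therefore costs $O(\eta^{a-2}s_0)=O(1)$.

The time kernel of $\bar P_s$ is comparable with $s^{-1}(1+|t|/s)^{-2}$. Thus $\bar P_sM\lesssim m$, and (3.7) and (3.8) give $\bar P_sh\lesssim\psi$ for $s\leqslant s_0$. Let $g$ be either $h$ or $\eta M$. Comparison of the time kernels, and (3.4), show that
$$P_s^{A',\kappa+\sigma}g\lesssim(\sigma^{1/2}+\sigma^{-1/2})\psi,\qquad m\lesssim(1+\sigma)^{1/4}P_s^{A',\kappa+\sigma}M .$$
Lemma 2.1 for $P_s^{A',\kappa+\sigma}$, with $\Lambda=2M$, now yields
$$\int_0^{s_0}\!\!\int m^{q-a}\psi^{a-2}s|\partial_tP_s^{A',\kappa+\sigma}g|^2\lesssim(1+\sigma^{-2})(1+\sigma)^{3/4}.$$
The square root of the right side is $\mu$-integrable. Since $\varphi=h-\eta M$, Minkowski's inequality gives the result. □

LEMMA 3.5. *If $\theta$ is sufficiently small in terms of $d$, then $(N_{k+1})$ implies $(N_k)$ for $1\leqslant k\leqslant d$.*

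*Proof. Step* 1: *choice of the flow.* A constant $\gamma=\gamma(d)\in(0,\frac12)$ will be fixed in Step 3. Given linearly independent $c_1,\dots,c_k$ with span $V$, let $A$ be $\sum c_l\otimes c_l$ plus the projection onto $V^\perp$. Then $A^{1/2}V=V$, and the vectors $e_l=A^{-1/2}c_l$ form an orthonormal basis of $V$. If each $\chi_l$ is supported sufficiently near $c_l$, then
$$|A^{-1/2}(\xi-c_l)|\leqslant\tfrac12\gamma\ \text{ on }\operatorname{supp}\chi_l,\qquad\operatorname{dist}(A^{1/2}w,V)\leqslant\gamma|A^{1/2}w|\ \text{ for }w\in\mathcal C(\boldsymbol\chi).\tag{3.9}$$
By compactness, a partition of unity and subadditivity, it suffices to prove $(N_k)$ for such tuples. Fix one, and fix $\varepsilon>0$.

Let $N$ be a large power of 2, let $\kappa=N^{-2}$, and let $0<s\leqslant s_0\leqslant\eta^2$. Constants in $\lesssim$ will not depend on $N$, $\eta$ or $s_0$. We write $o(1)$ for a quantity which vanishes when, with $N$ fixed, we let $n\to\infty$, then $s_0\to0$, then $\eta\to0$.

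*Step* 2: *transported densities.* Fix $l$. Put $y(\xi)=\gamma^{-1}A^{-1/2}(\xi-c_l)$ and
$$X(\xi)=\chi_l(\xi)\,(1,\ y,\ y\otimes y,\ \dots).$$
Since $|y|\leqslant\frac12$ on $\operatorname{supp}\chi_l$, this is a smooth symbol with values in the Hilbert sum of the tensor powers of $\mathbb C^d$. Let
$$U_j=X(2^{-j}D)v,\qquad J_j=2^{-j}\operatorname{Im}\langle\nabla U_j,U_j\rangle .$$
The function $y(2^{-j}D)\otimes U_j$ is $U_j$ with its first component removed. Hence, pointwise,
$$\big|A^{-1/2}(J_j-c_l|U_j|^2)\big|\leqslant\gamma|U_j|^2,\qquad|U_j|\geqslant|v_j^{\chi_l}|.$$
By (3.2), with $G_j=f_j^{|\xi|X}$,
$$2^{-j-1}\partial_t|U_j|^2+\operatorname{div}J_j=\operatorname{Im}\langle G_j,U_j\rangle.\tag{3.10}$$

Let $\zeta_j(s)=\zeta_*(\gamma2^j\sqrt{\kappa s})$, where $\zeta_*$ is smooth, nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define
$$\rho_0=\sum_j\zeta_j|U_j|^2,\qquad\rho_{d+1}=\sum_j\zeta_j\Big(1-\frac{2^{-j-1}}{\sqrt{\kappa s}}\Big)|U_j|^2,$$
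$$\rho_\nu=\rho_0+\sum_j\zeta_j\big[A^{-1/2}(J_j-c_l|U_j|^2)\big]_\nu\qquad(1\leqslant\nu\leqslant d).$$
These functions are nondecreasing in $s$, and $|\rho_\nu-\rho_0|\leqslant\gamma\rho_0$. Put $F_{l\nu}=P_s(\rho_\nu+\eta^2M^2)$ for $0\leqslant\nu\leqslant d+1$. Then
$$\mathcal LF_{l\nu}\geqslant0,\qquad|F_{l\nu}-F_{l0}|\leqslant\gamma F_{l0}.$$
With $\Theta=P_s(M^2)$, equation (3.10) becomes
$$e_l\cdot\tilde\nabla F_{l0}+\sum_{\nu=1}^d\tilde\nabla_\nu(F_{l\nu}-F_{l0})-\tilde\nabla_{d+1}(F_{l,d+1}-F_{l0})=R_l,\tag{3.11}$$
$$R_l=P_s\sum_j\zeta_j\operatorname{Im}\langle G_j,U_j\rangle+\eta^2e_l\cdot\tilde\nabla\Theta .$$

For $(s,z)\in Q^\sharp$, the kernel of $P_s$ centred at $z$ is at most $CNw_Q$. Moreover, $U_j$ is obtained from $v_j^{\chi_l}$ by convolution with a rapidly decreasing kernel of scale $2^{-j}$. Thus, on $Q^\sharp$,
$$\eta^2m^2\lesssim\eta^2\Theta\leqslant F_{l\nu}\lesssim N(E_{\chi_l}(Q)+\eta^2m^2),\qquad\psi\lesssim N(E_0(Q)^{1/2}+\eta m),\tag{3.12}$$
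and also $\Theta\lesssim Nm^2$ and $|R_l|\lesssim Nm^2+\eta^2|\tilde\nabla\Theta|$.

*Step* 3: *a differential inequality.* Let
$$a=3\theta,\qquad\beta=\frac{1-\theta}{k(d+2)},\qquad B=\psi^a\prod_{l,\nu}F_{l\nu}^{\beta}.$$
Note that $a+2(1-\theta)=q$. Put $g=\tilde\nabla\log\psi$ and $r_{l\nu}=\tilde\nabla\log F_{l\nu}$. Let $r$ be the arithmetic mean of the vectors $r_{l\nu}$, and $\tilde r=\max|r_{l\nu}-r|$. For $\theta\leqslant\frac1{12}$,
$$\begin{aligned}\frac{\mathcal LB}B&\geqslant a|g|^2+\beta\sum|r_{l\nu}|^2-|ag+(1-\theta)r|^2\\&\geqslant2\theta|g|^2+\tfrac12\theta|r|^2+\frac{\tilde r^2}{2d(d+2)}-6\theta|g\cdot r|.\end{aligned}\tag{3.13}$$
Set
$$\mathcal E=\frac{\operatorname{dist}(\nabla\psi,\mathcal C(\boldsymbol\chi))}{\psi}+\frac{\sqrt{\kappa s}\,|\psi_t|}{\psi}+\sum_l\frac{|R_l|}{F_{l0}} .$$
Dividing (3.11) by $F_{l0}$ gives $|e_l\cdot r|\leqslant C_d(\gamma|r|+\tilde r)+\mathcal E$. By (3.9), $\operatorname{dist}(g,V\times\{0\})\leqslant\gamma|g|+C_A\mathcal E$. Hence
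$$|g\cdot r|\leqslant C_d|g|(\gamma|r|+\tilde r)+C_A\mathcal E(|g|+|r|),$$
where $C_d$ depends only on $d$. Choose $\gamma$, and then $\theta$, small in terms of $d$. Young's inequality in (3.13) gives
$$\mathcal LB\geqslant\tfrac18\theta B(|g|^2+|r|^2)-CB\mathcal E^2.\tag{3.14}$$
The matrix $A$ affects only the last constant, so the same $\theta$ serves for all independent tuples.

*Step* 4: *integration.* Fix the parameters and keep $s$ away from zero. Then $B$ and its first two derivatives in $z$ are $O(M^q)$, so we may integrate (3.14). Since $a+1-\theta\leqslant2$, the function $\sqrt B$ is a concave increasing function of $\psi$ and the $F_{l\nu}$, whence $\mathcal L\sqrt B\geqslant0$. Also $|\tilde\nabla\sqrt B|^2\leqslant B(|g|^2+|r|^2)$. By Lemma 2.2, the function $B^*=\sup_{s\leqslant s_0}P_sB(s)$ satisfies
$$\int B^*\lesssim\int B(s_0)+\int_0^{s_0}\!\!\int B\mathcal E^2 .$$
By (3.12), $B\lesssim N\psi^am^{q-a}$. We estimate the terms on the right in turn.

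(a) By (3.3), $\|P_{s_0}\varphi\|_q\to0$. Hölder's inequality gives $\int B(s_0)\lesssim N(\|P_{s_0}\varphi\|_q+\eta)^a=o(1)$.

(b) By (3.12),
$$B|R_l|^2F_{l0}^{-2}\leqslant C_{N,\eta}m^q+C_N\eta^{2\beta}\Theta^{q/2-2}|\tilde\nabla\Theta|^2 .$$
The integral is $o(1)$ by Lemma 2.1.

(c) By (3.7),
$$B\psi^{-2}\eta^2|\tilde\nabla P_sM|^2\lesssim N\eta^a(P_sM)^{q-2}|\tilde\nabla P_sM|^2,$$
and again the integral is $o(1)$. We may thus replace derivatives of $\psi$ by those of $P_s\varphi$ in $\mathcal E$ where convenient.

(d) By (c) and Lemma 3.4, the term containing $\psi_t$ contributes at most $C\kappa N+o(1)=C/N+o(1)$.

(e) On the cubes of $\mathcal F(\boldsymbol\chi;\eta^2)$, use $B\psi^{-2}\leqslant C_{N,\eta}m^{q-2}$. By (c) and Lemma 3.3, the distance term contributes $o(1)$ there. On the other cubes, (3.12) gives
$$B\leqslant C_N(\eta^{a/2}+\eta^{2\beta})\psi^{a/2}m^{q-a/2}.$$
The distance is at most $|\nabla\psi|$, so Lemma 2.1 with $b=a/2$ shows that these cubes also contribute $o(1)$.

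We conclude that
$$\int B^*\lesssim N^{-1}+o(1).\tag{3.15}$$

*Step* 5: *a lower bound for $B^*$.* By Lemma 3.2(i), there is $\lambda=2^L$, independent of $N$, such that every $Q\in\mathcal F(\boldsymbol\chi;\varepsilon)$ of generation $j$ satisfies
$$\int_{\lambda Q}|\varphi|\gtrsim m_Q|Q|,\qquad\sum_{j'\geqslant j-L}\int_{\lambda Q}|v_{j'}^{\chi_l}|^2\gtrsim m_Q^2|Q|\quad(1\leqslant l\leqslant k).\tag{3.16}$$
Put $s_Q=(2\lambda N/\gamma)^24^{-j}$, so that $\zeta_{j'}(s_Q)=1$ for $j'\geqslant j-L$. Let $\mathcal F$ consist of those $Q\in\mathcal F(\boldsymbol\chi;\varepsilon)$ with $s_Q\leqslant s_0$. The other cubes are negligible by Lemma 3.2(iii).

Fix $i$. The Vitali covering lemma gives $\mathcal G\subset\mathcal F_i$ for which the sets $\lambda Q$ are disjoint and $\sum_{\mathcal G}|Q|\gtrsim|\bigcup\mathcal F_i|$. Let $\hat Q\supset Q$ be the dyadic box all of whose $d+1$ sides are $N$ times those of $Q$. Any two such boxes are nested or disjoint. For each box $S=\hat Q$ which is maximal among those arising from $\mathcal G$, put
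$$\delta_S=|S|^{-1}\sum\{|Q'|:Q'\in\mathcal G,\ \hat Q'\subset S\}\in[N^{-d-1},1].$$

The kernel of $P_{s_Q}$ has the dimensions of $S$, up to constants. Centred at any point of $S$, it is at least $c/|S|$ on $S$ and on all these sets $\lambda Q'$. By (3.7) and (3.16), on $S$ we have $\psi(s_Q)\gtrsim2^i\delta_S$ and $F_{l\nu}(s_Q)\gtrsim4^i\delta_S$. Therefore, on $S$,
$$B^*\gtrsim2^{iq}\delta_S^{1+2\theta}\geqslant N^{-2(d+1)\theta}\,2^{iq}\delta_S .$$

Let $H_i=\sum_S2^{iq}\delta_S1_S$. Then $\int H_i\gtrsim2^{iq}|\bigcup\mathcal F_i|$. The nonzero values of $H_i$ lie in $[N^{-d-1}2^{iq},2^{iq}]$, so $\sum_iH_i\lesssim\log N\,\sup_iH_i$. If $4(d+1)\theta\leqslant1$, it follows that
$$\|\mathcal F\|\lesssim N^{1/2}\log N\int B^* .$$
By (3.15), $\limsup_n\|\mathcal F(\boldsymbol\chi;\varepsilon)\|\lesssim N^{-1/2}\log N$. The left side does not depend on $N$, so it is zero. □

*Proof of Theorem* 3.1. By Lemma 3.5, $(N_1)$ holds. Since $|\tau|\leqslant2|\xi|^2$ on the spectrum of $\varphi$, the function $e^{s\Delta}\varphi$ is the convolution of $\varphi$ with a space-time Schwartz kernel of parabolic scale $\sqrt s$. Hence $|e^{s\Delta}\varphi|^2\lesssim E_0(Q)$ on $Q^\sharp$. By Lemma 3.2,
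$$\|\varphi\|_q^q=q(q-1)\int_0^\infty\!\!\int|e^{s\Delta}\varphi|^{q-2}|\nabla e^{s\Delta}\varphi|^2\lesssim\varepsilon^{\theta/2}+\iint_{\mathcal F(\varnothing;\varepsilon)}m^{q-2}|\nabla e^{s\Delta}\varphi|^2 .$$
The last term tends to zero by Lemma 3.3 with $k=0$. As $\varepsilon$ is arbitrary, (S) is proved.

Now let $\varphi$ be any solution as in the theorem. Arguing by contradiction from (S), for each $\varepsilon>0$ we obtain
$$\|\varphi\|_{L^q(Q_1)}\leqslant\varepsilon\|\varphi\|_{L^q(Q_2)}+C_\varepsilon\big(\|\varphi_-\|_{L^q(Q_2)}+\|\varphi\|_{L^1(Q_2)}\big).\tag{3.17}$$
Let $\Gamma<\infty$ be the supremum of $r^{(d+2)(1-1/q)}\|\varphi\|_{L^q(Q_r(z))}$ over all $Q_{2r}(z)\subset Q_2$. Cover such a $Q_r(z)$ by a bounded number of sets $Q_{r/4}(z')$ with $z'\in Q_r(z)$; then $Q_r(z')\subset Q_2$. Applying (3.17), rescaled, to each of them gives
$$\Gamma\leqslant C\varepsilon\Gamma+C'_\varepsilon\big(\|\varphi_-\|_{L^q(Q_2)}+\|\varphi\|_{L^1(Q_2)}\big).$$
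Taking $C\varepsilon=\frac12$ proves (3.1). □

COROLLARY 3.6. *Let $2<q\leqslant q_d$. A real distributional solution of the plate equation on an open set which is bounded below by a function in $L^q_{\rm loc}$ belongs to $L^q_{\rm loc}$. In particular, this holds for every nonnegative solution.*

*Proof.* Such a distribution is a measure. Apply (3.1) to its mollifications. □

REMARK 3.7. No such gain of integrability holds for the wave equation, as the solutions $F(t-x_1)$ with $0\leqslant F\in L^1(\mathbb R)$ show.

## 4. *Applications*

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $\mathcal A$ be the square of the Dirichlet Laplacian (the *hinged* case), or the Friedrichs extension of $\Delta^2$ from $C_c^\infty(\Omega)$ (the *clamped* case). We consider
$$y_{tt}+\mathcal Ay=1_\omega u.\tag{4.1}$$
Put $H_\sigma=D(\mathcal A^{\sigma/4})$, defined by duality for $\sigma<0$, and $\mathcal H_\sigma=H_{\sigma+2}\times H_\sigma$. Thus $\mathcal H_0$ is the energy space.

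Fix $q_*>2$ with $H_2\subset H^1_0(\Omega)\subset L^{q_*}(\Omega)$. If $p$ is at least the conjugate exponent of $q_*$, then $L^p\subset H_{-2}$. A control in $L^p((0,T)\times\omega)$ then gives a mild solution $(y,y_t)\in C([0,T];\mathcal H_{-2})$. The controls constructed below are of this kind.

A *free solution* is a real solution of $\varphi_{tt}+\mathcal A\varphi=0$. We write $|\varphi|_\sigma$ for the conserved norm of $(\varphi,\varphi_t)$ in $H_\sigma\times H_{\sigma-2}$. The control time is governed by the following condition.

$(P_T)$ *No free solution with $0<|\varphi|_0<\infty$ is nonnegative on $(0,T)\times\omega$.*

THEOREM 4.1. *Let $\omega_0\subset\Omega$ be open, and let $\omega$ be the intersection of $\Omega$ with an open neighbourhood of $\overline{\omega_0}$. Suppose that $\partial\Omega$ is of class $C^\infty$, or that $\overline{\omega_0}\subset\Omega$. Suppose also that the plate is exactly controllable in $\mathcal H_0$ by unconstrained controls in $L^2((0,T_0)\times\omega_0)$. If $T>T_0$ satisfies $(P_T)$, then:*

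(i) *for every $p\in[1,2)$, any state in $\mathcal H_0$ can be steered to any other in time $T$ by a nonnegative control in $L^p((0,T)\times\omega)$;*

(ii) *for every $\sigma>0$, any state in $\mathcal H_\sigma$ can be steered to any other in time $T$ by a nonnegative control in $L^2((0,T)\times\omega)$.*

*Moreover, $(P_T)$ is necessary for* (ii), *and it holds for all sufficiently large $T$.*

Theorem 3.1 is an interior estimate. To reach the boundary we need a weighted inequality, obtained by the classical multiplier method. Write $r=\operatorname{dist}(x,\partial\Omega)$. Let $k=1$ in the hinged case and $k=2$ in the clamped case. Call a free solution *elementary* if it involves only finitely many eigenfunctions.

LEMMA 4.2. *If $\partial\Omega$ is smooth, there is $\vartheta>0$ such that all elementary solutions satisfy*
$$\int_0^T\!\!\int_\Omega r^{-2k-\vartheta}\varphi^2\leqslant C_T|\varphi|_k^2 .$$

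*Proof.* Let $0<\vartheta<\frac14$, and take $h\in C^\infty(\Omega)$ equal to $r^{2-\vartheta}$ in a fixed collar of the boundary. There
$$\nabla^2h=(2-\vartheta)(1-\vartheta)r^{-\vartheta}\nabla r\otimes\nabla r+O(1),$$
$$\nabla^nh=O(\vartheta r^{2-n-\vartheta})(\nabla r)^{\otimes n}+O(r^{3-n-\vartheta})\qquad(n\geqslant3).$$
The operator $X=2\nabla h\cdot\nabla+\Delta h$ satisfies $[\Delta,X]=4\operatorname{div}(\nabla^2h\,\nabla)+\Delta^2h$. In the integrations by parts below, all boundary terms on $\{r=\varepsilon\}$ are $O(\varepsilon^{1-\vartheta})$. Integrals weighted by powers of $r$ are over $(0,T)$ times the collar, and lower order terms are estimated by Hardy's inequality.

In the hinged case, $\varphi=\operatorname{Re}v$, where $v_t=i\Delta v$, $v=0$ on $\partial\Omega$ and $\|v\|_{H^1}\lesssim|\varphi|_1$. We have
$$\frac d{dt}\langle Xv,v\rangle=i\int_\Omega\big(4\nabla^2h(\nabla v,\nabla\bar v)-\Delta^2h\,|v|^2\big).$$
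Integration in time gives
$$\iint r^{-\vartheta}|\partial_rv|^2\lesssim\vartheta\iint r^{-2-\vartheta}|v|^2+|\varphi|_1^2 .$$

In the clamped case, summing over repeated indices,
$$\begin{aligned}-\frac d{dt}\langle\varphi_t,X\varphi\rangle&=\langle\Delta\varphi,[\Delta,X]\varphi\rangle\\&=\int_\Omega\big(4h_{ij}\varphi_{li}\varphi_{lj}+4h_{ijl}\varphi_{li}\varphi_j-\Delta^2h\,|\nabla\varphi|^2+\tfrac12\Delta^3h\,\varphi^2\big).\end{aligned}$$
For small $\vartheta$ this gives
$$\iint r^{-\vartheta}|\partial_r\nabla\varphi|^2\lesssim\vartheta\iint\big(r^{-2-\vartheta}|\nabla\varphi|^2+r^{-4-\vartheta}\varphi^2\big)+|\varphi|_2^2 .$$

In each case, Hardy's inequality along the normals bounds the integral on the right by a multiple of the one on the left, uniformly in $\vartheta$. Both are finite, so the lemma follows for small $\vartheta$. □

*Proof of Theorem* 4.1. Fix $T_1>T_0$. We first show that, for some $\sigma_0>0$ and all $q>2$ close to 2, elementary solutions satisfy
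$$|\varphi|_0\lesssim\|\varphi_-\|_{L^q((0,T_1)\times\omega)}+|\varphi|_{-\sigma_0}.\tag{4.2}$$
Let $I$ be a compact interval of length $T_0$ in $(0,T_1)$. By duality, unconstrained controllability means that $|\varphi|_0\lesssim\|\varphi\|_{L^2(I\times\omega_0)}$. Take a Whitney covering of $I\times\omega_0$ by sets $Q_\ell(z)$, with $\ell\leqslant1$ dyadic, such that the sets $Q_{4\ell}(z)$ lie in $(0,T_1)\times\omega$, have bounded overlap, and satisfy $r\approx\ell$.

Fix an even smooth probability density supported in $(-1,1)$. Let $\varphi^\ell$ be the free solution obtained by convolving $\varphi$ in time with this density at scale $\ell^2$. By the spectral theorem,
$$|\varphi^\ell|_b\lesssim\ell^{-b-\sigma}|\varphi|_{-\sigma}\qquad(b,\sigma\geqslant0).\tag{4.3}$$
Since $|\varphi|=\varphi+2\varphi_-$,
$$\int_{Q_{2\ell}(z)}|\varphi|\leqslant\int_{Q_{3\ell}(z)}\varphi^\ell+2\int_{Q_{4\ell}(z)}\varphi_- .$$
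Apply Theorem 3.1, rescaled, on each set of the covering and sum. This gives
$$\|\varphi\|_{L^q(I\times\omega_0)}\lesssim\|\varphi_-\|_{L^q((0,T_1)\times\omega)}+\sum_\ell\ell^{-(d+2)(1/2-1/q)}\|\varphi^\ell\|_{L^2((0,T_1)\times\{r<C\ell\})}.$$
If $\overline{\omega_0}\subset\Omega$, only finitely many $\ell$ occur, and (4.3) gives (4.2). Otherwise Lemma 4.2 and (4.3) bound the last norm by
$$C\ell^{k+\vartheta/2}|\varphi^\ell|_k\lesssim\ell^{\vartheta/4}|\varphi|_{-\vartheta/4}.$$
The series then converges for $q$ close to 2, and (4.2) follows.

Next suppose that $T_0<T\leqslant\infty$ and that $(P_T)$ holds. We claim that, for each such $q$, there is a finite $T'<T$ such that all elementary solutions satisfy
$$|\varphi|_0\lesssim\|\varphi_-\|_{L^q((0,T')\times\omega)}.\tag{4.4}$$
Otherwise there are $T_n\uparrow T$ and solutions $\varphi_n$ with $|\varphi_n|_0=1$ and $\|(\varphi_n)_-\|_{L^q((0,T_n)\times\omega)}\to0$. A subsequence converges weakly, and strongly in $|\cdot|_{-\sigma_0}$, because $\mathcal A$ has compact resolvent. The limit is nonnegative on $(0,T)\times\omega$. It is nonzero by (4.2) with $T_1<T$. This contradicts $(P_T)$.

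To prove (i), take $q\leqslant q_*$ so close to 2 that its conjugate exponent is at least $p$. By the group property we may assume that the initial state is zero. A control $u$ steers it to $(y_0,y_1)$ if and only if
$$\int_0^T\!\!\int_\omega u\varphi=\langle y_1,\varphi(T)\rangle-\langle y_0,\varphi_t(T)\rangle\tag{4.5}$$
for all elementary $\varphi$. By (4.4), applied to $-\varphi$, the right side is at most
$$C\|(y_0,y_1)\|_{\mathcal H_0}\|\varphi_+\|_{L^q((0,T)\times\omega)}.$$
The Hahn–Banach theorem extends it to a linear functional on $L^q((0,T)\times\omega)$ dominated by the same sublinear expression. This functional is represented by some $u\geqslant0$ with $\|u\|_p\lesssim\|(y_0,y_1)\|_{\mathcal H_0}$, which proves (i).

For (ii), define $b$ by $1/q=(1-b)/2+b/q_*$, and take $q$ so close to 2 that $(2+\sigma)b<\sigma$. For dyadic $\ell\leqslant1$ with $2\ell^2<T-T'$, apply (4.4) to $\varphi^\ell$ on the interval of length $T'$ centred in $(0,T)$. The function $(\varphi^\ell)_-$ is at most the mollification of $\varphi_-$. Hence Hölder's inequality and (4.3) give
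$$|\varphi^\ell|_0\lesssim\|\varphi_-\|_{L^2((0,T)\times\omega)}^{1-b}\big(\ell^{-2-\sigma}|\varphi|_{-\sigma}\big)^b .$$
The spectral theorem gives $|\varphi|_{-\sigma}\lesssim\sum_\ell\ell^\sigma|\varphi^\ell|_0$. Summing and cancelling $|\varphi|_{-\sigma}^b$, we obtain
$$|\varphi|_{-\sigma}\lesssim\|\varphi_-\|_{L^2((0,T)\times\omega)}.$$
The Hahn–Banach argument now proves (ii).

If $(P_T)$ fails, (4.5) confines the states reached from zero by nonnegative $L^2$ controls to a closed half space of $\mathcal H_0$. Such a half space cannot contain the dense subspace $\mathcal H_\sigma$. Thus (ii), even for a single $\sigma$, implies $(P_T)$.

Finally, $(P_\infty)$ always holds. Indeed, suppose that $\varphi\geqslant0$ on $(0,\infty)\times\omega$. The function $t\mapsto\int_\omega\varphi(t)$ is nonnegative for $t>0$ and almost periodic, and it has mean zero because $\mathcal A$ is invertible. It therefore vanishes. So $\varphi=0$ on $(0,\infty)\times\omega$, and observability gives $\varphi=0$. Hence (4.4) holds for some finite $T'$, with $q$ chosen as above for $\sigma=1$. For every $T>T'$ this gives (ii) with $\sigma=1$, and therefore $(P_T)$. □

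COROLLARY 4.3. *Conclusions* (i) *and* (ii) *of Theorem* 4.1 *hold for all sufficiently large $T$ in each of the following cases:*

(a) *the plate is hinged, $\Omega$ is a rectangular box, and $\omega$ is any nonempty open subset;*

(b) *the plate is hinged, $\partial\Omega$ is smooth, $\omega$ and $\omega_0$ are related as in Theorem* 4.1, *and the Dirichlet wave equation is exactly controllable from $\omega_0$ in $H_0^1\times L^2$ by $L^2$ controls in some time;*

(c) *the plate is hinged or clamped, $\partial\Omega$ is smooth, and $\omega=\Omega$.*

*Proof.* Only unconstrained controllability has to be checked. In (a) it holds from any ball compactly contained in $\omega$, by the theorems of Jaffard [**6**] and Komornik [**8**]. In (b) it follows from that of the wave equation; see Lebeau [**10**] and Tucsnak and Weiss [**16**, Chapters 6 and 7]. In (c) it follows from the eigenfunction expansion. □

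We end by returning to the nonlinear question of [**2**].

COROLLARY 4.4. *Under the assumptions of Theorem* 4.1, *let $T>T_0$ satisfy $(P_T)$ and let $1\leqslant p<2$. There is $\delta>0$ such that, if $g:\mathbb R\to\mathbb R$ has Lipschitz constant less than $\delta$, then the system*
$$y_{tt}+\mathcal Ay=g(y)+1_\omega u$$
*can be steered between any two states of $\mathcal H_0$ in time $T$ by a nonnegative control in $L^p((0,T)\times\omega)$.*

*Proof.* We may take $p$ close to 2. Let $\Phi u\in\mathcal H_{-2}$ be the final state of (4.1) started from zero. The space $Z=\{u\in L^p:\Phi u\in\mathcal H_0\}$ is complete in the graph norm, and its nonnegative elements form a closed convex cone $K$. The proof of Theorem 4.1(i) shows that $\Phi:Z\to\mathcal H_0$ satisfies the hypothesis of Lemma 2.3.

Fix the initial state, and let $F(u)$ be the final state of the nonlinear system. By Gronwall's inequality, $u\mapsto y$ is Lipschitz from $L^p$ to $C([0,T];L^2)$, uniformly for $\delta\leqslant1$. By Duhamel's formula, $F-\Phi$ maps $Z$ into $\mathcal H_0$ with Lipschitz constant $O(\delta)$. Lemma 2.3 gives $F(K)=\mathcal H_0$ when $\delta$ is small. □

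REMARK 4.5. In Theorem 4.1(i) and Corollary 4.4 the initial and final states have finite energy, but we do not claim this for the intermediate states. The restriction $p<2$ comes from $q>2$, which is essential in (3.4). Whether Theorem 4.1(i) holds with $p=2$ is left open.
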